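# Asymptotics for the Autoregressive Conditional Duration Model across the Boundary of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavaliere, Mikosch, Rahbek and Vilandt (2023) point out that GARCH asymptotics do not carry over to autoregressive conditional duration (ACD) models, because the number of durations in a period $[0,T]$ is random. In the stationary cases studied since, this randomness cancels from $t$-ratios. We determine exactly when it cancels. For the ACD(1,1) model with $\beta<1$ and i.i.d. innovations of finite variance, we derive the limit laws of the QMLE of $(\alpha,\beta)$ along sequences of true values in a compact interior set, stationary or not. With $\gamma$ the Lyapunov exponent, the usual $t$-ratios for $\alpha$ and $\alpha+\beta$ are asymptotically standard normal if and only if $|\gamma|\log T\to\infty$. The $t$-ratio for $\beta$ always is. At $\gamma=0$ the QMLE converges at rate $\log T$ to a biased limit, built from a Brownian motion stopped when it first rises one unit above its minimum. We also obtain tests of strict stationarity with a standard exponential limit at the boundary, uniform size control on compact sets, and closed-form local power. They are locally most powerful when the innovation law is unknown.

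## 1 Introduction

The ACD model of Engle and Russell (1998, ER henceforth) describes the durations $x_i=t_i-t_{i-1}$ between event times $0=t_0<t_1<\cdots$ by

$$
x_i=\psi_i(\theta)\varepsilon_i,\qquad \psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta), \tag{1.1}
$$

where $\theta=(\omega,\alpha,\beta)'$ and the $\varepsilon_i$ are positive and i.i.d. with mean one. One observes the $n(T)=\max\{k:t_k\le T\}$ durations completed in $[0,T]$. The quasi maximum likelihood estimator (QMLE) $\hat\theta$ minimizes

$$
\sum_{i=1}^{n(T)}\ell_i(\theta),\qquad \ell_i(\theta)=\log\psi_i(\theta)+\frac{x_i}{\psi_i(\theta)}, \tag{1.2}
$$

over a set $\Theta$. ER compute standard errors as if $n(T)$ were deterministic.

Cavaliere, Mikosch, Rahbek and Vilandt (2023, 2025a; CMRV henceforth) show that this step needs justification. They provide it for $\alpha+\beta<1$, where $n(T)/T$ has a positive constant limit. For stationary durations with infinite mean, CMRV (2024, 2025b) find slower rates and, for tail indices below one, mixed normal limits. The limit of the normalized count is then constant or independent of the limit of the score, so ER's $t$-ratios remain valid. Striaukas and Roth (2026) use the same independence condition in models with covariates, and verify it for regenerative durations.

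These results concern stationary models. By Nelson (1990), strict stationarity is equivalent to negativity of the Lyapunov exponent

$$
\gamma(\theta)=\mathbb E[\log(\alpha\varepsilon_i+\beta)].
$$

The GARCH literature suggests that the sign of $\gamma$ should not matter for inference on $(\alpha,\beta)$. With a deterministic sample size, Jensen and Rahbek (2004) and Francq and Zakoïan (2012) obtain Gaussian limits without stationarity, the latter under an extra condition when $\gamma=0$.

We show that for durations the boundary $\gamma=0$ plays the role of a unit root. There, $\log\psi_i$ behaves like a reflected random walk, as is known for divergent perpetuities; see Hitczenko and Wesołowski (2011). The period ends when this walk reaches about $\log T$. Its steps are correlated with the score, so the sample is in effect chosen by a sequential stopping rule. Such rules bias estimators (Siegmund, 1985), and here the bias is of the same order as the standard error.

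We also show that this is the only obstruction. Under Assumption A below, ER's $t$-ratios for $(\alpha,\beta)$ are all asymptotically standard normal along a sequence $\theta_T$ in a compact interior set exactly when

$$
|\gamma(\theta_T)|\log T\to\infty. \tag{1.3}
$$

Neither a finite mean nor stationarity is needed. On the stationary side, the proof uses a coupling argument in place of tail asymptotics, which lets it come arbitrarily close to the threshold in (1.3). When $\gamma(\theta_T)\log T$ converges, we obtain a one-parameter family of limits, analogous to the local-to-unity family of Phillips (1987).

Finally, we show that the stationarity statistic of Francq and Zakoïan (2012) is not asymptotically normal at the boundary when applied to durations, and we give a replacement.

## 2 Main results

We maintain the following conditions.

**Assumption A.**

1. $\{\varepsilon_i\}_{i\in\mathbb Z}$ is i.i.d. and strictly positive, with mean one and variance $s^2\in(0,\infty)$.
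2. $\Theta\subset(0,\infty)^2\times(0,1)$ is a product of compact intervals.
3. The durations and the likelihood start from the same fixed values $x_0,\psi_0>0$.

The true value $\theta_T$ may depend on $T$. Write $L=\log T$, $\gamma_T=\gamma(\theta_T)$ and $\sigma^2(\theta)=\operatorname{Var}[\log(\alpha\varepsilon_i+\beta)]$. We consider sequences $T\to\infty$ such that

$$
\theta_T\to\theta_0\in\operatorname{int}\Theta,\qquad \gamma_TL/\sigma^2\to c\in[-\infty,\infty], \tag{2.1}
$$

where $\sigma=\sigma(\theta_0)$. A fixed parameter has $c=-\infty$, $0$ or $+\infty$ according to the sign of $\gamma_0=\gamma(\theta_0)$. Every sequence in a compact subset of $\operatorname{int}\Theta$ has a subsequence satisfying (2.1).

For a standard Brownian motion $W$ and finite $c$, define

$$
X(u)=W(u)+cu,\qquad \tau_c=\inf\Big\{u:X(u)-\min_{v\le u}X(v)=1\Big\},\qquad Z_c=\frac{W(\tau_c)}{\sqrt{\tau_c}}.
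$$

Let $A_i^*=\alpha_0\varepsilon_i+\beta_0$. Our first result replaces the law of large numbers for $n(T)$ in CMRV (2023, Lemma 2.1).

**Lemma 2.1.** *Let Assumption A and (2.1) hold. Let $\xi_i=f(\varepsilon_i,\varepsilon_{i-1},\ldots)$ be a square integrable vector martingale difference, with $f$ not depending on $T$. Let $(B,W)$ be the Brownian limit of the normalized partial sums of $(\xi_i,(\log A_i^*-\gamma_0)/\sigma)$. There are constants $N=N_T\to\infty$, not depending on $f$, such that every subsequence has a further subsequence along which*

$$
\Big(N^{-1/2}\sum_{i\le N\cdot}\xi_i,\ \frac{n(T)}N\Big)\overset{w}{\to}(B,\tau),\qquad 0<\tau<\infty\ \text{a.s.}
$$

*Moreover:*

- *(a) if $c$ is finite, then $N=L^2/\sigma^2$ and $\tau=\tau_c$;*
- *(b) if $c=+\infty$, then $N=L/\gamma_T$ and $\tau=1$;*
- *(c) if $c=-\infty$, then $N/L^2\to\infty$ and $\tau$ is independent of $B$.*

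All proofs are in the appendix.

Write $\eta=(\alpha,\beta)'$, $\hat\varepsilon_i=x_i/\psi_i(\hat\theta)$ and $\hat z_i=\partial\log\psi_i(\hat\theta)/\partial\theta$. Let $\hat V$ be the $\eta$-block of the robust covariance estimator

$$
\Big(\sum\hat z_i\hat z_i'\Big)^{-1}\Big(\sum(\hat\varepsilon_i-1)^2\hat z_i\hat z_i'\Big)\Big(\sum\hat z_i\hat z_i'\Big)^{-1}, \tag{2.2}
$$

with sums over $i\le n(T)$. For $g=(g_1,g_2)'\ne0$, the $t$-ratio is $t_g=g'(\hat\eta-\eta_T)/(g'\hat Vg)^{1/2}$.

To define the limiting covariance, put

$$
\lambda_i^*=\Big(\omega_0\sum_{j\ge0}A^*_{i-1}\cdots A^*_{i-j}\Big)^{-1},
$$

which vanishes if and only if $\gamma_0\ge0$. Let $z_i^*$ be the stationary solution of

$$
(A_i^*+\omega_0\lambda_i^*)z_{i+1}^*=(\lambda_i^*,\varepsilon_i,1)'+\beta_0z_i^*. \tag{2.3}
$$

If $\gamma_0\ge0$, its first coordinate is zero and we delete it. Let $\Omega=\mathbb E[z_i^*z_i^{*\prime}]$, let $\Sigma$ be the $\eta$-block of $s^2\Omega^{-1}$, and set

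$$
d=(d_1,0)',\qquad d_1=\alpha_0\operatorname{Cov}(\varepsilon_i,\log A_i^*)/\sigma>0.
$$

**Theorem 2.1.** *Under Assumption A and (2.1), $n(T)\hat V\overset{p}{\to}\Sigma>0$, and the following hold.*

*(i) If $c=\pm\infty$, then $\sqrt{n(T)}(\hat\eta-\eta_T)\overset{d}{\to}N(0,\Sigma)$.*

*(ii) If $c$ is finite, then $\hat\omega-\omega_T=O_p(L^{-1/2})$ and*

$$
\Big(\frac{\sigma^2n(T)}{L^2},\ \sqrt{n(T)}(\hat\eta-\eta_T)\Big)\overset{d}{\to}\Big(\tau_c,\ dZ_c+(\Sigma-dd')^{1/2}G\Big),
$$

*where $G\sim N(0,I_2)$ is independent of $W$. Moreover, $\mathbb E[Z_c]>0$ and $\mathbb E[Z_c/\sqrt{\tau_c}]>0$.*

*Consequently, let $\theta_T$ be any sequence in a compact subset of $\operatorname{int}\Theta$. If $g_1\ne0$, then $t_g\overset{d}{\to}N(0,1)$ if and only if (1.3) holds. If $g_1=0$, then $t_g\overset{d}{\to}N(0,1)$ always.*

**Remark 2.1.** At a fixed explosive parameter, $\hat\eta$ is asymptotically normal at rate $\sqrt{\log T}$. At a fixed parameter with $\gamma_0=0$, the rate is $\log T$. The limit of $L(\hat\alpha-\alpha_0)$ then has positive mean, so it is not a centered normal mixture. The sampling scheme is the sole cause: with $\lfloor L^2\rfloor$ observations in place of $n(T)$, the same proof gives standard normal $t$-ratios.

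We turn to testing strict stationarity. Let $\hat\gamma$ and $\hat\sigma^2$ be the sample mean and variance of $\log(\hat\alpha\hat\varepsilon_i+\hat\beta)$, $i\le n(T)$. Define

$$
\mathcal C_T=1-\frac{n(T)\hat\gamma}{\log T},\qquad \mu(c)=\int_0^1e^{-2cv}\,dv=\frac{1-e^{-2c}}{2c}.
$$

The function $\mu$ decreases from $\infty$ to $0$, and $\mu(0)=1$. At level $p\in(0,1)$, our tests are:

$$
\text{reject }\gamma\ge0\ \text{ if }\ \mathcal C_T>-\log p;\qquad \text{reject }\gamma\le0\ \text{ if }\ \mathcal C_T\le-\log(1-p). \tag{2.4}
$$

To assess their power when the innovation law is unknown, let $\gamma_0=0$. Let $\mathbb P_{T,c}$ be the law of the durations generated at $\theta_0$ when the innovation law is reweighted in proportion to $(\alpha_0\varepsilon+\beta_0)^{c/L}$. Dividing the innovations by their new mean, and multiplying $\omega_0,\alpha_0,\psi_0$ by it, shows that this is again a model of the form (1.1). Its Lyapunov exponent is $(\sigma^2c+o(1))/L$.

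**Theorem 2.2.** *Let Assumption A hold.*

*(i) For every compact $\mathcal K\subset\operatorname{int}\Theta$ and every $y>0$,*

$$
\sup_{\theta\in\mathcal K}\left|\mathbb P_\theta(\mathcal C_T>y)-\exp\left\{-\frac{y}{\mu\big(\gamma(\theta)L/\sigma^2(\theta)\big)}\right\}\right|\to0.
$$

*Hence both tests in (2.4) have asymptotic level $p$ uniformly on $\mathcal K$, with equality at $\gamma=0$. They are consistent against alternatives in $\mathcal K$ satisfying (1.3). Their local powers are, respectively,*

$$
\pi(c)=p^{1/\mu(c)}\quad(c<0),\qquad \pi(c)=1-(1-p)^{1/\mu(c)}\quad(c>0).
$$

*(ii) Let $\gamma_0=0$ and $\theta_0\in\operatorname{int}\Theta$. The limiting powers under $\mathbb P_{T,c}$ are also $\pi(c)$. Any sequence of tests with asymptotic level $p$ under $\mathbb P_{T,0}$ has limiting power at most $\pi(c)+O(c^2)$ under $\mathbb P_{T,c}$, as $c\to0$.*

*(iii) Under (2.1) with $c$ finite, $\sqrt{n(T)}\hat\gamma/\hat\sigma\overset{d}{\to}Z_c+c\sqrt{\tau_c}$.*

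**Remark 2.2.** The statistic in (iii) is that of Francq and Zakoïan (2012). Its limit at the boundary is free of nuisance parameters, but $\mathbb P(Z_0>0)=1-e^{-1}$. The series at the end of the appendix gives $\mathbb P(Z_0>1.645)\approx0.09$ and a 95% quantile of about $1.92$.

**Remark 2.3.** The boundary results are asymptotic in $\log T$, so convergence may be slow. We do not study finite-sample accuracy, dependent innovations or higher-order models.

# Appendix

## A Proofs

Throughout, $n=n(T)$, $T$ is large, and $C$ is a generic constant not depending on $i$ or $T$. We write $U_T\asymp_p a_T$ if both $U_T/a_T$ and its reciprocal are $O_p(1)$. Put

$$
A_i=\alpha_T\varepsilon_i+\beta_T,\qquad S_k=\sum_{i=1}^k\log A_i,\qquad D_k=\max_{0\le j\le i\le k}(S_i-S_j).
$$

With $\psi_i=\psi_i(\theta_T)$, we have $\psi_{i+1}=\omega_T+A_i\psi_i$ for $i\ge1$, and hence

$$
\psi_{i+1}=\psi_1e^{S_i}+\omega_T\sum_{j=1}^ie^{S_i-S_j},\qquad \omega_T\le\psi_1\le C. \tag{A.1}
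$$

### A.1 Proof of Lemma 2.1

We use the functional CLT for square integrable stationary ergodic martingale differences (Billingsley, 1999, Theorem 18.3). Since $\operatorname{Var}(\log A_i-\log A_i^*)\to0$, it combines with Doob's inequality to give, for any $N\to\infty$,

$$
N^{-1/2}\sum_{i\le N\cdot}\big(\xi_i,\ (\log A_i-\gamma_T)/\sigma\big)\overset{w}{\to}(B,W). \tag{A.2}
$$

*Cases (a) and (b):* By (A.1), $t_k\le Cke^{D_k}\sum_{i\le k}\varepsilon_i$. As $\beta_T$ is bounded away from one, also

$$
\omega_Te^{D_k}\le\max_{0\le i\le k}\psi_{i+1}\le C(1+t_k).
$$

In both cases $N=O(L^2)$. Therefore, for fixed $u$,

$$
\max_{k\le uN}|\log(1+t_k)-D_k|=O_p(\log N)=o_p(L).
$$

Jointly with (A.2),

$$
S_{\lfloor Nu\rfloor}/L\overset{w}{\to}X(u)\ \text{ in case (a)},\qquad S_{\lfloor Nu\rfloor}/L\overset{w}{\to}u\ \text{ in case (b)}. \tag{A.3}
$$

The second limit uses $\sqrt N/L=(\gamma_TL)^{-1/2}\to0$. Now $n+1$ is the first $k$ with $t_k>T$. The process $X-\min X$ exceeds one immediately after $\tau_c$, so the first passage functional is a.s. continuous at the limit. This proves (a) and (b).

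For the rest of the proof, $c=-\infty$.

*Blocks:* Divide $\varepsilon_1,\varepsilon_2,\ldots$ into consecutive blocks $\zeta_1,\zeta_2,\ldots$ of length $b=\lceil L^2\rceil$. Define

$$
Y_k=\omega_T\sum_{j=(k-1)b}^{kb-1}\ \sum_{i=j}^{j+b-1}e^{S_i-S_j}\varepsilon_{i+1},\qquad \bar t_k=\sum_{l\le k}Y_l,\qquad m(v)=\mathbb E[1\wedge(Y_1/v)].
$$

Each $Y_k$ is the same positive function of $(\zeta_k,\zeta_{k+1})$, and is at least $\omega_T$ times the sum of the innovations in $\zeta_k$. The function $m$ is continuous and decreases from one to zero. For an integer interval $I$ and $0<\epsilon\le1$,

$$
\mathbb P\Big(\sum_{k\in I}Y_k>\epsilon v\Big)\le\frac{|I|m(v)}{\epsilon},\qquad \mathbb P\Big(\sum_{k\in I}Y_k\le4v\Big)\le\frac{C}{|I|m(v)}. \tag{A.4}
$$

The first bound is Markov's inequality. The second is Chebyshev's inequality for the independent variables $1\wedge(Y_k/v)$ with alternate $k$, whose variances are at most their means.

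*The scale:* Set $M=1/m(T)$ and $N=bM$. We claim that

$$
M\to\infty,\qquad N=O(T),\qquad M\le e^{C|\gamma_T|L}. \tag{A.5}
$$

On the time scale $L^2$ and space scale $L$, the centered walk has a continuous limit by (A.2), while the drift $\gamma_TL$ tends to $-\infty$. Hence $D_{2b}=o_p(L)$ and

$$
Y_1\le Cbe^{D_{2b}}\sum_{i\le2b}\varepsilon_i=o_p(T).
$$

This proves the first claim. The bound $Y_1\ge\omega_T\sum_{i\le b}\varepsilon_i$ gives $m(T)\ge b/(CT)$. This proves the second claim, and also the third if $\gamma_0<0$.

Suppose $\gamma_0=0$. By the CLT, the walk gains at least $2/|\gamma_T|$ in $\lceil\gamma_T^{-2}\rceil$ steps with probability bounded away from zero. A run of $\lceil|\gamma_T|L\rceil$ such gains takes $O(L/|\gamma_T|)=o(b)$ steps and raises the walk by at least $2L$. If this run starts at zero and the next innovation is at least one, then $Y_1\ge\omega_TT^2$. This proves the third claim.

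*Truncation:* Fix $u$. The variables $\log A_i$ have uniformly bounded exponential moments, and $\gamma_T$ is bounded. By Bernstein's maximal inequality, the oscillation of $S_j-j\gamma_T$ within a given block exceeds $|\gamma_T|b/6$ with probability at most $2e^{-\gamma_T^2b/C}$. By (A.5), with probability tending to one this happens in none of the first $uM$ blocks.

An interval of length $l\ge b$ meets at most $3l/b$ blocks. On that event, therefore, $S_i-S_j\le-|\gamma_T|(i-j)/2$ whenever $i-j\ge b$ and $i$ lies in these blocks. The terms of (A.1) with lag at least $b$ then contribute at most

$$
C\sum_{i\le uN}\varepsilon_i\sum_{l\ge b}e^{-|\gamma_T|l/2}=O_p(NLe^{-L/2})=o_p(N)
$$

to calendar time. Consequently, uniformly in $k\le uM$,

$$
\bar t_{k-1}\le t_{kb}\le\bar t_k+CY_1+o_p(N), \tag{A.6}
$$

where $CY_1$ accounts for the initial value. Now (A.4) with $v=T$, (A.5) and (A.6) give $n\asymp_pN$. Pass to a subsequence on which the joint limit $(B,\tau)$ exists.

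*Independence:* We show that adding a drift to $B$ does not change the law of $\tau$. Let

$$
\bar\xi_k=b^{-1/2}\sum_{i\text{ in block }k}\mathbb E[\xi_i\mid\zeta_k].
$$

The variables $\xi_i-\mathbb E[\xi_i\mid\zeta_k]$ are martingale differences. Their average variance over a block tends to zero by martingale convergence. Thus the i.i.d. vectors $\bar\xi_k$ are asymptotically $N(0,\Gamma)$, with covariance tending to $\Gamma=\mathbb E[\xi_i\xi_i']$, and their squared norms are uniformly integrable. Truncating at $M^{1/4}$ and recentering gives $\tilde\xi_k$ with $\mathbb E|\tilde\xi_k-\bar\xi_k|^2\to0$.

For a vector step function $h$ with compact support, put $h_k=M^{-1/2}h(k/M)'\tilde\xi_k$. Then $|h_k|\le\varrho:=CM^{-1/4}$ and $\sum h_k^2\overset{p}{\to}\int h'\Gamma h$. Jointly with $n/N$,

$$
\prod_k(1+h_k)\overset{d}{\to}e(h):=\exp\Big(\int h'dB-\tfrac12\int h'\Gamma h\Big).
$$

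Both sides have mean one. So the products are uniformly integrable, and they are the densities of laws contiguous to the original ones.

We realize these laws by a coupling. Independently flag each block with probability $2\varrho$. Leave unflagged blocks unchanged, and redraw each flagged block from the density $1+h_k/(2\varrho)\le3/2$ relative to its original law. The new blocks are independent with densities $1+h_k$. Mark quantities computed from them with a dagger.

Choose $v=v_T$ such that $Mm(v)=\varrho^{-1/2}$. Since $Y_k^\dagger=Y_k$ unless block $k$ or $k+1$ is flagged,

$$
\mathbb E\Big[1\wedge v^{-1}\sum_{k\le uM}|Y_k^\dagger-Y_k|\Big]\le uM\cdot4\varrho\cdot\big(1+\tfrac94\big)m(v)\to0.
$$

Thus $\max_{k\le uM}|\bar t_k^\dagger-\bar t_k|=o_p(v)$. Also $Y_1=o_p(v)$, because $m(v)\to0$. By contiguity, this bound and (A.6) hold for the daggered variables too.

Fix $\delta>0$ and put $k_0=\lfloor\delta M\rfloor$. Consider the finitely many multiples $k$ of $k_0$ with $k+k_0+1\le uM$. By (A.4) and the law of large numbers, with probability tending to one, each increment $\bar t_{k+k_0}-\bar t_k$ exceeds both $4v$ and $\omega_T\delta N/2$. It therefore exceeds the combined errors $o_p(v)+o_p(N)$, and for all these $k$,

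$$
t^\dagger_{kb}\le t_{(k+k_0+1)b},\qquad t_{kb}\le t^\dagger_{(k+k_0+1)b}.
$$

It follows that $|n^\dagger-n|\le3\delta N$ whenever $n\le(u-6\delta)N$. As $u$ and $\delta$ are arbitrary, $n^\dagger-n=o_p(N)$.

Hence $\mathbb E[F(\tau)e(h)]=\mathbb E[F(\tau)]$ for every bounded Lipschitz $F$. The variables $e(h)$ span a dense subspace of the square integrable functionals of $B$, so $\tau$ is independent of $B$. $\square$

### A.2 Proof of Theorem 2.1

Write $\lambda_i=1/\psi_i\le C$ and $r_i(\theta)=\psi_i(\theta)/\psi_i$. Let $\varphi=\theta$ if $\gamma_0<0$, and $\varphi=\eta$ if $\gamma_0\ge0$. Following Jensen and Rahbek (2004) and Francq and Zakoïan (2012), we approximate $r_i$ by a stationary process. The intercept needs a separate argument when $\gamma_0\ge0$.

*Derivative bounds:* We have $\psi_i(\theta)=\sum_{j=1}^i\beta^{j-1}k_{i-j}(\theta)$, where $k_l(\theta)=\omega+\alpha x_l$ for $l\ge1$ and $k_0(\theta)=\psi_1(\theta)$. The ratios $k_l(\theta)/k_l(\theta_T)$ lie in $[1/C,C]$ and have bounded derivatives. The weights $w_{ij}=\beta_T^{j-1}k_{i-j}(\theta_T)/\psi_i$ sum to one. For $l<i$,

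$$
\sum_{j>l}w_{ij}=\beta_T^l\psi_{i-l}/\psi_i\le q_{i-1}\cdots q_{i-l},\qquad q_i=(1+\underline\alpha\varepsilon_i)^{-1}<1,
$$

where $\underline\alpha$ is the smallest $\alpha$ in $\Theta$. Let $j_i$ be the first $l$ for which the product is at most $1/2$. It has a geometrically decaying tail. On $\Theta$, for derivatives of order $k\le3$,

$$
r_i(\theta)\ge C^{-1}\{1\wedge(\beta/\beta_T)\}^{j_i},\qquad |\partial^kr_i(\theta)|\le C\sum_{j\ge1}j^3(\beta/\beta_T)^{j-1}q_{i-1}\cdots q_{i-j+1}. \tag{A.7}
$$

Derivatives involving $\omega$ are at most $C\lambda_i$, since $\partial_\omega\psi_i(\theta)=\sum_{j<i}\beta^j$.

Let $\mathcal N=\{\theta\in\Theta:|\beta-\beta_0|\le\epsilon\}$. For small $\epsilon$, (A.7) and Minkowski's inequality bound $1/r_i$ and $\partial^kr_i$ on $\mathcal N$ by a stationary function of past innovations. This function does not depend on $T$ and has any prescribed finite moment. Let $K_i\ge1$ be a sufficiently large fixed power of it, times a constant, with $\epsilon$ chosen so that $\mathbb E[K_i^4]<\infty$.

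Since $\ell_i=\log\psi_i+\log r_i+\varepsilon_i/r_i$, the derivatives of $\ell_i$ of orders one to three are bounded on $\mathcal N$ by $(1+\varepsilon_i)K_i$. Those involving $\omega$ are bounded by $(1+\varepsilon_i)K_i\lambda_i$.

*Stationary approximation:* We first show that $\lambda_i-\lambda_i^*\overset{p}{\to}0$ as $i\wedge T\to\infty$.

- If $\gamma_0<0$, then $\mathbb E[A_i^\nu]$ is bounded away from one from below for some $\nu\in(0,1)$. The terms of (A.1) then have $\nu$th moments that decay geometrically in the lag, uniformly in $T$. The claim follows termwise, and $\mathbb E[\psi_i^\nu]\le C$.
- If $\gamma_0\ge0$, use $\lambda_i\le(\omega_T\sum_{j\le l}A_{i-1}\cdots A_{i-j})^{-1}$ for $i>l$. Let $T\to\infty$ and then $l\to\infty$.

Define

$$
r_i^*(\theta)=\sum_{j\ge1}\beta^{j-1}(\omega\lambda^*_{i-j}+\alpha\varepsilon_{i-j})\prod_{k=1}^j(A^*_{i-k}+\omega_0\lambda^*_{i-k})^{-1}.
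$$

For $j<i$, the $j$th term of $r_i(\theta)$ has the same form, with $A,\lambda,\omega_T$ in place of $A^*,\lambda^*,\omega_0$. For all $j\le i$ it is at most $C\bar\beta^j\psi_{i-j+1}/\psi_i$, where $\bar\beta<1$ is the largest $\beta$ in $\Theta$.

For small $\nu>0$, the $\nu$th moment of this bound decays geometrically in $j$, uniformly in $i$ and $T$. If $\gamma_0<0$, this follows from $\mathbb E[\psi_i^\nu]\le C$. Otherwise it follows from $\psi_{i-j+1}/\psi_i\le\prod_{k<j}A_{i-k}^{-1}$ and $\mathbb E[\log(\bar\beta/A_i^*)]<0$.

Hence $\sup_\Theta|r_i-r_i^*|\overset{p}{\to}0$ as $i\wedge T\to\infty$, and likewise for derivatives. Together with (A.7), the same bound shows that $\sup_\Theta|\log r_i|$ has bounded second moments. Furthermore, $r_i^*(\theta_0)=1$ and

$$
(A_i^*+\omega_0\lambda_i^*)r_{i+1}^*(\theta)=\omega\lambda_i^*+\alpha\varepsilon_i+\beta r_i^*(\theta). \tag{A.8}
$$

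In particular, $\partial_\varphi r_i^*(\theta_0)=z_i^*$.

We repeatedly use the following consequence of $n\asymp_pN$. Suppose an array has bounded first moments, and its mean distance from an integrable stationary ergodic sequence vanishes as $i\wedge T\to\infty$. Then its average over $i\le n$ converges in probability to the stationary mean. This also applies to continuous functions on $\Theta$ with the supremum norm.

*Consistency:* For each $k$, $n^{-1}\sum_{i\le n}[\ell_i(\theta)-\ell_i(\theta_T)]$ is bounded below by

$$
n^{-1}\sum_{i\le n}\big[\log r_i+\varepsilon_i(r_i^{-1}\wedge k)-\varepsilon_i\big]\overset{p}{\to}Q_k(\theta):=\mathbb E\big[\log r_i^*+(1/r_i^*)\wedge k-1\big],
$$

uniformly on $\Theta$. The continuous functions $Q_k$ increase to a limit that is positive unless $r_i^*(\theta)=1$ a.s. In that case (A.8) gives

$$
(\omega-\omega_0)\lambda_i^*+(\alpha-\alpha_0)\varepsilon_i+\beta-\beta_0=0.
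$$

Here $\varepsilon_i$ is nondegenerate and independent of $\lambda_i^*$, and $\lambda_i^*$ is nondegenerate if $\gamma_0<0$ and zero otherwise. Thus $\varphi=\varphi_0$. By compactness, some $Q_k$ is bounded away from zero outside any given neighborhood of $\{\varphi=\varphi_0\}$. So $\hat\varphi\overset{p}{\to}\varphi_0$. The same identification argument applied to (2.3) shows that $\Omega>0$.

*Score and information:* Put $\xi_i=(\varepsilon_i-1)z_i^*$ and $z_i=\partial_\varphi r_i(\theta_T)$. At $\theta_T$,

$$
\partial_\varphi\ell_i=(1-\varepsilon_i)z_i,\qquad \partial_\varphi^2\ell_i=(2\varepsilon_i-1)z_iz_i'+(1-\varepsilon_i)\partial^2_\varphi r_i.
$$

Since $\mathbb E|z_i-z_i^*|^2\to0$, Doob's inequality and averaging give

$$
-\sum_{i\le n}\partial_\varphi\ell_i(\theta_T)=\sum_{i\le n}\xi_i+o_p(\sqrt N),\qquad n^{-1}\sum_{i\le n}\partial^2_\varphi\ell_i(\theta_T)\overset{p}{\to}\Omega.
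$$

The summed third derivatives are $O_p(N)$, uniformly on $\mathcal N$. If $\gamma_0<0$, Taylor's formula now yields

$$
\sqrt n(\hat\varphi-\varphi_T)=\Omega^{-1}n^{-1/2}\sum_{i\le n}\xi_i+o_p(1). \tag{A.9}
$$

The next two steps establish (A.9) for $\gamma_0\ge0$.

*Information about the intercept:* Let $a=L$ if $c$ is finite, $a=1/\gamma_T$ if $c=+\infty$, and $a=N|\gamma_T|$ if $c=-\infty$. Then $a\ge1/C$ and $a=o(N)$. We claim that, for every fixed $u>0$,

$$
\sum_{i\le uN}\lambda_i\asymp_pa,\qquad \sum_{i\le uN}\lambda_i^2\asymp_pa. \tag{A.10}
$$

By monotonicity, the same then holds for sums up to $n$. Consider

$$
\Lambda_k=\log\frac{\psi_{k+1}}{\psi_1}-S_k=\sum_{i\le k}\log\Big(1+\frac{\omega_T\lambda_i}{A_i}\Big)=\log\Big(1+\omega_T\lambda_1\sum_{j=1}^ke^{-S_j}\Big). \tag{A.11}
$$

The last expression shows that $-C\le\Lambda_k+\min_{0\le j\le k}S_j\le\log(1+k)$. We deduce that $\Lambda_{\lfloor uN\rfloor}\asymp_pa$ in each case.

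- For finite $c$, use (A.3).
- For $c=-\infty$, use (A.2) and $N\gamma_T^2\to\infty$.
- For $c=+\infty$, Kolmogorov's inequality on dyadic ranges gives $\sup_j(j\gamma_T/2-S_j)=O_p(1/\gamma_T)$. With $\sum_{j\ge1}e^{-j\gamma_T/2}\le2/\gamma_T$, this yields the upper bound. The lower bound is trivial if $\gamma_0>0$. If $\gamma_0=0$, it follows from (A.2) on the time scale $\gamma_T^{-2}=o(N)$.

The increments of $\Lambda$ are at most $C\lambda_i$ and have conditional mean at least $\lambda_i/C$. The former property gives the lower bound for $\sum\lambda_i$. The latter gives the upper bound, on stopping when $\Lambda$ first exceeds a large multiple of $a$.

Only the lower bound for $\sum\lambda_i^2$ remains. It is trivial if $\gamma_0>0$. If $\gamma_0=0$, then $a\to\infty$, and $\mathbb E[1/A_i]\to\mathbb E[1/A_i^*]>1$ by Jensen's inequality. Summing

$$
\lambda_{i+1}=\frac{\lambda_i}{A_i+\omega_T\lambda_i}\ge\frac{\lambda_i}{A_i}-C\lambda_i^2
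$$

gives

$$
C\sum\lambda_i^2\ge\big(\mathbb E[1/A_1]-1\big)\sum\lambda_i+\sum\lambda_i\big(1/A_i-\mathbb E[1/A_i]\big)-C.
$$

The martingale on the right is $O_p(\sqrt a)$. This proves (A.10).

*Eliminating the intercept:* By Hölder's inequality and (A.10), $\sum_{i\le uN}K_i\lambda_i=O_p(N^{1/3}a^{2/3})$. A nonnegative adapted sum is bounded in probability by the order of its compensator (Lenglart's inequality). Hence

$$
H:=\sum_{i\le n}(1+\varepsilon_i^2)K_i\lambda_i=o_p(\sqrt{aN}). \tag{A.12}
$$

Let $\Delta(\omega,\eta)=\sum_{i\le n}[\ell_i(\theta)-\ell_i(\theta_T)]$. On $\mathcal N$, the bound on mixed derivatives gives

$$
\Delta(\omega,\eta)\ge\Delta(\omega,\eta_T)+\Delta(\omega_T,\eta)-CH|\omega-\omega_T||\eta-\eta_T|.
$$

At $(\omega,\eta_T)$ we have $r_i=1+(\omega-\omega_T)z_i^\omega\in[1/C,C]$, where $\lambda_i\le z_i^\omega\le C\lambda_i$. Therefore

$$
\Delta(\omega,\eta_T)=\sum_{i\le n}\big(\log r_i+r_i^{-1}-1\big)-(\omega-\omega_T)\sum_{i\le n}(\varepsilon_i-1)z_i^\omega/r_i.
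$$

The first sum is at least $C^{-1}(\omega-\omega_T)^2\sum\lambda_i^2$. The last sum is $O_p(\sqrt a)$ uniformly in $\omega$. To see this, stop just before the predictable sum $\sum\lambda_i^2$ exceeds a large multiple of $a$. Then apply Doob's inequality to the martingale and to its $\omega$-derivative, and integrate the latter bound over $\omega$.

Put $v_1=\sqrt a|\hat\omega-\omega_T|$ and $v_2=\sqrt N|\hat\eta-\eta_T|$. Expanding $\Delta(\omega_T,\hat\eta)$ by Taylor's formula, we obtain, for some $\chi_T\asymp_p1$,

$$
0\ge\Delta(\hat\omega,\hat\eta)\ge\chi_T(v_1^2+v_2^2)-O_p(1)(v_1+v_2)-o_p(1)v_1v_2.
$$

Thus

$$
\hat\omega-\omega_T=O_p(a^{-1/2}),\qquad \hat\eta-\eta_T=O_p(N^{-1/2}). \tag{A.13}
$$

Replacing $\hat\omega$ by $\omega_T$ in the first-order condition for $\hat\eta$ costs at most $CH|\hat\omega-\omega_T|=o_p(\sqrt N)$. This proves (A.9), whether or not $\hat\omega$ is interior.

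Since $\max_{i\le n+1}K_i=o_p(\sqrt N)$, (A.13) also shows that, with probability tending to one,

$$
1/C\le r_i(\theta)\le C\quad\text{for all }i\le n+1\text{ and all }\theta\text{ between }\theta_T\text{ and }\hat\theta. \tag{A.14}
$$

*Covariance estimator:* Consider the two distinct sums in (2.2). By the derivative bounds, replacing $\hat\theta$ by $\theta_T$ changes their $\varphi$-blocks by $O_p(N)|\hat\varphi-\varphi_T|$, plus $O(H)$ if $\gamma_0\ge0$. After division by $n$, these blocks therefore converge to $\Omega$ and $s^2\Omega$. This settles the case $\gamma_0<0$.

If $\gamma_0\ge0$, the $(\omega,\eta)$ entries of both sums are $O(H)=o_p(\sqrt{aN})$. By (A.10), (A.14) and Lenglart's inequality, the $(\omega,\omega)$ entry is $\asymp_pa$ in the first sum and $O_p(a)$ in the second. After scaling on both sides by $\operatorname{diag}(a,n,n)^{-1/2}$, both matrices are asymptotically block diagonal, and the first has an inverse that is $O_p(1)$. Hence $n\hat V\overset{p}{\to}\Sigma$.

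*Establishing (i) and (ii):* By (A.9) and Lemma 2.1, the subsequential limits of $\sqrt n(\hat\varphi-\varphi_T)$ are $\Omega^{-1}B(\tau)/\sqrt\tau$, where $B$ has covariance $s^2\Omega$. For $c=\pm\infty$, $\tau$ is independent of $B$, and (i) follows.

For finite $c$ we have $\gamma_0=0$. By (2.3), the $\alpha$-coordinate of $z_i^*$ is then the constant $1/\alpha_0$. Hence $\mathbb E[z_i^*]=\Omega(\alpha_0,0)'$ and

$$
\operatorname{Cov}\big(\Omega^{-1}B(1),W(1)\big)=\Omega^{-1}\mathbb E[z_i^*]\operatorname{Cov}(\varepsilon_i,\log A_i^*)/\sigma=d.
$$

So $\Omega^{-1}B-d\,W$ is a Brownian motion with covariance $\Sigma-dd'$, independent of $W$ and hence of $\tau_c$. With (A.13), this gives the rate and the limit in (ii).

It remains to find the sign of the two expectations. Let $R(u)=X(u)-\min_{v\le u}X(v)$. For $\kappa>0$, set

$$
\delta=(c^2+2\kappa)^{1/2},\qquad f(x)=e^{-cx}\{\cosh\delta x+(c/\delta)\sinh\delta x\}.
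$$

Then $f''/2+cf'=\kappa f$ and $f'(x)=(2\kappa/\delta)e^{-cx}\sinh\delta x$. In particular, $f'(0)=0$ and $f'>0$ on $(0,1]$. By Itô's formula, $e^{-\kappa u}f(R(u))$ is a bounded martingale up to $\tau_c$. Its covariance with the stopped $W$ gives

$$
f(1)\,\mathbb E\big[W(\tau_c)e^{-\kappa\tau_c}\big]=\mathbb E\int_0^{\tau_c}e^{-\kappa u}f'(R(u))\,du>0.
$$

Integrating against $\kappa^{-1/2}d\kappa$ and against $d\kappa$ gives $\mathbb E[Z_c]>0$ and $\mathbb E[Z_c/\sqrt{\tau_c}]>0$. Fubini's theorem applies because $\tau_c$ has finite moments of all positive and negative orders.

Finally, along any subsequence satisfying (2.1), the limit of $t_g$ is standard normal if $c=\pm\infty$ or $g_1=0$. Otherwise it has mean $g_1d_1\mathbb E[Z_c]/(g'\Sigma g)^{1/2}\ne0$. This proves the last assertion. $\square$

### A.3 Proof of Theorem 2.2

*The estimated exponent:* Assume (2.1). On $\{\hat\theta\in\mathcal N\}$,

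$$
|\log(\hat\alpha\hat\varepsilon_i+\hat\beta)-\log A_i|\le CK_i\big(|\hat\eta-\eta_T|+\lambda_i|\hat\omega-\omega_T|\big).
$$

The sample mean square of this bound is $o_p(1)$, by consistency and, if $\gamma_0\ge0$, by (A.10). Hence $\hat\gamma\overset{p}{\to}\gamma_0$ and $\hat\sigma\overset{p}{\to}\sigma$.

Let $\gamma_0\ge0$. Telescoping as in (A.11),

$$
n\hat\gamma-S_n=\log\frac{r_{n+1}(\hat\theta)}{r_1(\hat\theta)}-\Lambda_n(\hat\theta)+\Lambda_n(\theta_T),\qquad \Lambda_n(\theta)=\sum_{i\le n}\log\Big(1+\frac{\omega\lambda_i}{\alpha\varepsilon_i+\beta r_i(\theta)}\Big).
$$

Under (A.14), $|\partial_\omega\Lambda_n|\le C\sum\lambda_i$ and $|\partial_\eta\Lambda_n|\le CH$. Thus (A.10), (A.12) and (A.13) give

$$
n\hat\gamma=S_n+O_p(\sqrt a)=S_n+o_p(\sqrt N). \tag{A.15}
$$

*Establishing (i) and (iii):* For finite $c$, (A.3) and (A.15) give

$$
(n\hat\gamma/L,\ \hat\sigma^2n/L^2)\overset{d}{\to}(X(\tau_c),\tau_c).
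$$

This proves (iii). It also gives

$$
\mathcal C_T\overset{d}{\to}\mathcal E_c:=1-X(\tau_c)=-\min_{u\le\tau_c}X(u).
$$

By Taylor (1975), $\mathcal E_c$ is exponentially distributed with mean $\mu(c)$.

If $c=+\infty$, then (A.3) and (A.15) give $\mathcal C_T\overset{p}{\to}0$. If $c=-\infty$, then $\hat\gamma/\gamma_T\overset{p}{\to}1$. This follows from consistency when $\gamma_0<0$, and from (A.2), (A.15) and $N\gamma_T^2\to\infty$ when $\gamma_0=0$. Since $N|\gamma_T|/L\to\infty$, we get $\mathcal C_T\overset{p}{\to}\infty$.

The difference in (i) thus vanishes along every sequence satisfying (2.1). Compactness of $\mathcal K$ gives uniformity. The statements on size and power follow from the monotonicity of $\mu$.

*Establishing (ii):* The data are a function of the innovations up to the finite stopping time $n+1$. On the corresponding $\sigma$-field, the likelihood ratio of $\mathbb P_{T,c}$ to $\mathbb P_{T,0}$ satisfies

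$$
\exp\Big\{\frac cLS_{n+1}-(n+1)\log\mathbb E\big[(A_1^*)^{c/L}\big]\Big\}\overset{d}{\to}\mathcal L_c:=\exp\{cW(\tau_0)-c^2\tau_0/2\}
$$

under $\mathbb P_{T,0}$. By Girsanov's theorem, $\mathcal L_c$ changes the drift of the stopped process from zero to $c$. It has mean one because $\tau_c<\infty$ a.s., so the likelihood ratios are uniformly integrable.

It follows that the relevant test in (2.4) has limiting power $\mathbb E[\phi^*\mathcal L_c]=\pi(c)$. Here $\phi^*=1\{cW(\tau_0)>k\}$, with $k=O(|c|)$ and $\mathbb E[\phi^*]=p$.

Any competing sequence of tests has subsequential limits $\phi\in[0,1]$, jointly with $(W(\tau_0),\tau_0)$. They satisfy $\mathbb E[\phi]\le p$, and the limiting power is $\mathbb E[\phi\mathcal L_c]$. For small $|c|$,

$$
\mathbb E\big[(\phi^*-\phi)(1+cW(\tau_0))\big]\ge(1+k)\,\mathbb E[\phi^*-\phi]\ge0.
$$

Moreover, $\mathbb E|\mathcal L_c-1-cW(\tau_0)|=O(c^2)$, because $W(\tau_0)=1-\mathcal E_0$ has an exponential moment and $\tau_0$ has all moments. This proves (ii). $\square$

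*The law of $Z_0$ in Remark 2.2:* We have $Z_0=(1-\mathcal E_0)/\sqrt{\tau_0}$, so $\mathbb P(Z_0>0)=1-e^{-1}$. The formula of Taylor (1975) is equivalent to

$$
\mathbb E\big[e^{-\delta^2\tau_0/2};\ \mathcal E_0\in dy\big]=\frac{\delta}{\sinh\delta}\,e^{-y\delta\coth\delta}\,dy,\qquad y,\delta>0.
$$

Expand in powers of $e^{-2\delta}$ and invert term by term. This is justified by dominated convergence on a vertical line $\operatorname{Re}(\delta^2)=\text{const}>0$. With $\phi_t$ the $N(0,t)$ density, we obtain $\mathbb P(\tau_0\le t,\ \mathcal E_0\in dy)=F(y,t)\,dy$, where

$$
F(y,t)=4\sum_{k\ge0}\sum_{j=0}^k\binom kj\frac{(2y)^j}{j!}\,\phi_t^{(j)}(1+y+2k).
$$

For $z>0$, therefore,

$$
\mathbb P(Z_0>z)=\int_0^1F\big(y,(1-y)^2/z^2\big)\,dy.
$$

The term $k=0$ equals $\int_z^\infty4z\phi_1(u)(u+z)^{-1}du$, which is about $0.090$ at $z=1.645$ and $0.050$ at $z=1.92$. The remaining terms involve the normal density only beyond $3z$ and are negligible at this precision.
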